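\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bin}{\operatorname{bin}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\rank}{\operatorname{rank}}

\title{Approximability of Optimal Exploration\\ on Compressed Decision Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well a combinatorial decision set over $d$ arms can be explored when it is available only as a \emph{zero-suppressed binary decision diagram} (ZDD). Exploration is measured by the Kiefer--Wolfowitz criterion, for which barycentric spanners give approximation ratio $O(d)$. We obtain ratio $O(\log d)$ in polynomial time and $O(\log d/\log\log d)$ in quasi-polynomial time, and we prove that the latter is optimal unless NP has subexponential-time algorithms. The variable order of the ZDD is essential: for unordered read-once diagrams, the same assumption excludes ratio $d^{o(1)}$. As an application, we remove the eigenvalue factor from the regret bound of the ZDD-based bandit algorithm of Sakaue, Ishihata and Minato, at the same cost per round.
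\end{abstract}

\section{Introduction}

A player in a bandit problem sees only the cost of the action it takes, so it must spend some rounds on exploration. When there are few actions, it is enough to explore uniformly.

In the \emph{combinatorial multi-armed bandit} (CMAB) problem, an action is a set of arms, called a \emph{super arm}, and the family $\cS$ of feasible super arms is the \emph{decision set}. Typical examples are the $s$-$t$ paths and the Steiner trees of a network. Such families can be exponentially large in the number $d$ of arms. Sakaue, Ishihata and Minato~\cite{SIM} showed that their algorithm \textsc{CombWM}, a variant of \textsc{ComBand}~\cite{CL}, can nevertheless be run on a ZDD~\cite{Minato} that compresses $\cS$.

\textsc{CombWM} explores uniformly over $\cS$. Its regret bound therefore grows with $1/\lambda$, where $\lambda$ is the smallest non-zero eigenvalue of the co-occurrence matrix of the uniform distribution. This factor can be exponential in $d$, even for a very small ZDD. An \emph{optimal design}~\cite{KW} would remove it, but the standard methods for computing one scan all of $\cS$. This raises a question: \emph{how close to an optimal design can one get without decompressing the decision set?}

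In this paper, we show that the best approximation ratio achievable in quasi-polynomial time is $\Theta(\log d/\log\log d)$, provided that $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. We first give a deterministic algorithm with ratio $O(\log_s d)$ whose running time is polynomial of degree $O(s)$. For $s=2$, the ratio is also logarithmic in the width of the ZDD, so it is constant for paths and Steiner trees in networks of bounded pathwidth. We then prove the matching lower bound. We also show that no ratio $d^{o(1)}$ is achievable if different branches of the diagram may read the arms in different orders, although such diagrams still support every operation that \textsc{CombWM} uses.

\section{Related work}

Cesa-Bianchi and Lugosi~\cite{CL} bounded $\lambda$ for several symmetric decision sets and observed that uniform exploration can fail for paths. Bubeck et al.~\cite{BCK} used John's ellipsoid instead and obtained regret $O(\sqrt{dT\ln|\cS|})$ over $T$ rounds, without an efficient implementation for implicit decision sets. Hazan et al.~\cite{HKM} introduced volumetric spanners. They construct spanners of size $O(d)$ for explicitly listed sets, and use a relaxed, distributional version for convex bodies.

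The only general guarantee we know of for designs on ZDDs comes from the barycentric spanners of Awerbuch and Kleinberg~\cite{AK}. These need only linear optimization and give ratio $O(d)$. The gap between the two kinds of exploration still appears in recent work; see Wei~\cite{Wei}. Closest to our problem, Pillai et al.~\cite{Pillai} compute D-optimal designs over exponentially large sets, given an approximation algorithm for maximizing convex quadratic forms over the set. That subproblem is hard to approximate within $d^{o(1)}$ on ZDDs (Section~\ref{s:lower}), and our algorithm does not solve it.

Among efficient bandit algorithms, those of~\cite{HKM,Ito} attain $\mathrm{poly}(d)\sqrt T$ regret from oracles, with $\tilde O(d\sqrt T)$ the best of these bounds. Maiti et al.~\cite{Maiti} obtain near-optimal high-probability regret for paths in directed acyclic graphs; on a ZDD, their bound depends on the size of the diagram rather than on $d$. Bacchiocchi et al.~\cite{BCC} obtain the optimal high-probability rate for $m$-sets.

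Our proofs borrow several known devices. The algorithm combines a midpoint decomposition, as in L\'evy's construction of Brownian motion, with the inside--outside recursion~\cite{Baker} and multiplicative weights~\cite{AHK}. Cohen et al.~\cite{CCLY} reweight by leverage scores and average the iterates for explicit point sets. The lower bound starts from a multi-prover system in the style of Feige~\cite{Feige}. It uses parity checks along lines, as in product codes and codes with disjoint recovery sets~\cite{FVY}.

\section{Exploration in the adversarial CMAB}

Let $E=[d]:=\{1,\dots,d\}$ be the set of arms, let $\cS\subseteq2^E$, and let $\one_X$ be the indicator vector of $X$. In round $t$, the adversary picks $\ell_t\in\R^d$, possibly depending on earlier rounds, with $|\ell_t^\top\one_X|\le1$ for all $X\in\cS$. The player picks $X_t\in\cS$ and sees only $c_t=\ell_t^\top\one_{X_t}$. Let $\cL$ be the span of $\{\one_X:X\in\cS\}$, and assume $d_0:=\dim\cL\ge2$.

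A \emph{design} is a distribution $\mu$ over $\cS$. Its \emph{co-occurrence probability matrix} (CPM) is $P(\mu):=\E_{X\sim\mu}[\one_X\one_X^\top]$, and its quality is
\[
\Lambda(\mu):=\inf\{\Lambda:\ \one_X\one_X^\top\preceq\Lambda P(\mu)\text{ for all }X\in\cS\}.
\]
If $P(\mu)$ has range $\cL$, then $\Lambda(\mu)=\max_X\one_X^\top P(\mu)^+\one_X$, where $^+$ denotes the pseudo-inverse. Otherwise $\Lambda(\mu)=\infty$. The Kiefer--Wolfowitz theorem~\cite{KW} states that $\min_\mu\Lambda(\mu)=d_0$, so we call $\Lambda(\mu)/d_0$ the \emph{ratio} of $\mu$.

A ZDD is a rooted directed acyclic graph on a vertex set $V$, with a 0-terminal and a 1-terminal. Every other vertex is labeled by an arm and has one outgoing 0-arc and one outgoing 1-arc. A \emph{route} is a path from the root to the 1-terminal. It represents the set of labels at which it takes the 1-arc, and $\cS$ consists of these sets. Labels increase along every path, and we assume that the ZDD is reduced. In a \emph{free} ZDD, labels along a path need only be distinct. The input size is $d+|V|$.

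Give the 1-terminal the label $d+1$. For $0\le i\le d$, the \emph{state} $v_i(X)$ is the first vertex on the route of $X$ whose label exceeds $i$. The \emph{width} $W\le|V|$ is the least integer $W\ge2$ such that every $v_i$ takes at most $W$ values.

For example, join two nodes by a direct edge and also by a chain of $m$ pairs of parallel edges. The paths between them have a ZDD of width 3, with $d=2m+1$. The uniform design uses the direct edge with probability $1/(2^m+1)$, so it has $\Lambda>2^m$ and $\lambda<2^{-m}$.

\section{Approximability of optimal designs}

We now state the results; all proofs are in the supplementary material. The algorithm \textsc{Design} is described in Section~\ref{s:alg}.

\begin{thm}\label{t:upper}
For any ZDD and any integer $s\ge2$, \textsc{Design} deterministically computes a sampler and the CPM of a design with ratio at most $16\lceil\log_s d\rceil$. It uses $W^{s+1}d^{O(1)}$ arithmetic operations and $(W^sd)^{O(1)}$ bit operations. For $s=2$, the ratio is also at most $48\log_2W+64$.
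\end{thm}

Three choices of $s$ are of interest. With $s=2$, the ratio is $O(\log d)$ in polynomial time. With $s\approx\log d$, it is $O(\log d/\log\log d)$ in quasi-polynomial time. With $s$ a small power of $d$, any constant ratio $R\ge16$ takes time $2^{d^{O(1/R)}}$ on ZDDs of polynomial size. The last statement of the theorem applies to paths and Steiner trees in networks of bounded pathwidth, whose ZDDs have bounded width under a suitable edge order~\cite{IM}.

The second and third choices are optimal, even for algorithms that output only the CPM of their design. Write $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.

\begin{thm}\label{t:lower}
The following hold for decision sets given as ZDDs.
\begin{itemize}
\item[(a)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves a constant ratio.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no quasi-polynomial-time algorithm achieves ratio $o(\log d/\log\log d)$.
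\item[(c)] Under the exponential time hypothesis, there is $c>0$ such that no constant ratio $R\ge1$ can be achieved in time $O(2^{d^{c/R}})$, even when $|V|\le d^4$.
\end{itemize}
\end{thm}

\begin{thm}\label{t:free}
Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no quasi-polynomial-time algorithm achieves ratio $d^{o(1)}$ on free ZDDs.
\end{thm}

The reductions are deterministic, so both theorems extend to randomized algorithms under the randomized versions of the assumptions.

We next return to the bandit problem. Given a design $\mu$ and a number $\bar\Lambda\ge\Lambda(\mu)$, set $\gamma_t=\min\{1/2,\sqrt{\bar\Lambda\ln|\cS|/t}\}$ and $\eta_t=\gamma_t/\bar\Lambda$. \textsc{CombWM} with exploration $\mu$ draws $X_t$ from $p_t=(1-\gamma_t)q_t+\gamma_t\mu$, where
\begin{equation}\label{e:combwm}
q_t(X)\propto\exp\Big(-\eta_t\sum_{t'<t}\hat\ell_{t'}^\top\one_X\Big),
\qquad
\hat\ell_t=c_tP(p_t)^+\one_{X_t}.
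\end{equation}
The routines of~\cite{SIM} sample from $q_t$ and compute its CPM, and $P(\mu)$ is computed only once. For $s=2$, a round therefore has the same asymptotic cost as in~\cite{SIM}.

\begin{cor}\label{c:regret}
With the design of Theorem~\ref{t:upper} for $s=2$ and $\bar\Lambda=16d\lceil\log_2d\rceil$, for every $T$ and every fixed $X\in\cS$,
\[
\E\Big[\sum_{t=1}^T\ell_t^\top(\one_{X_t}-\one_X)\Big]\le32\sqrt{d\lceil\log_2d\rceil\,T\ln|\cS|}.
\]
\end{cor}

This is within $O(\sqrt{\log d})$ of the bound of~\cite{BCK}, and it involves neither $\lambda$ nor $|V|$.

Designs are also useful without adaptivity. A \emph{volumetric spanner}~\cite{HKM} is a multiset of super arms such that every $\one_X$, $X\in\cS$, is a combination of their indicator vectors with a coefficient vector of Euclidean norm at most 1.

\begin{cor}\label{c:spanner}
A volumetric spanner of size $O(d\log d)$, with $O(d)$ distinct elements, can be computed from a ZDD in expected polynomial time.
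\end{cor}

Thus, measuring $O(d)$ super arms with errors at most $\varepsilon$ determines the cost of every super arm to within $O(\varepsilon\sqrt{d\log d})$. A barycentric spanner guarantees $O(\varepsilon d)$. Conversely, the uniform distribution on a volumetric spanner of size $m$ has $\Lambda\le m$, so our lower bounds apply to spanners too.

\section{Computing designs on compressed decision sets}\label{s:alg}

A design is usually improved by moving mass to super arms for which $\one_X^\top P(\mu)^+\one_X$ is large. We cannot find these super arms. Instead, we bound the quadratic form by a sum of local scores, which dynamic programming can handle. The mean of this sum is at most $d_0$ for each level of a recursive partition of the arms.

\subsection{Cutting a ZDD into intervals}

Compute the CPM of the uniform design as in~\cite{SIM}, and let $E_0\subseteq E$ index $d_0$ linearly independent rows. The range of this matrix is $\cL$, so a vector of $\cL$ is determined by its coordinates in $E_0$. The \emph{size} of an interval $I=(a,b]$ of arms is $|I\cap E_0|$.

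We build a tree $\cT$ of intervals with root $(0,d]$. An interval of size at most $s$ is a leaf. Any other interval is cut at points $a=i_0<\dots<i_s=b$ into $s$ children whose sizes differ by at most one.

The \emph{segment} of $X$ at $I=(a,b]$ is $(I,v_a(X),v_b(X))$. The root has only one segment, which we call $z_0$. The \emph{rule} of $X$ at $I$ is
\[
\rho_I(X):=
\begin{cases}
(I,v_{i_0}(X),\dots,v_{i_s}(X))&\text{if $I$ is not a leaf},\\
(I,v_a(X),v_b(X),X\cap I)&\text{if $I$ is a leaf}.
\end{cases}
\]
We consider only segments and rules that occur for some $X\in\cS$. A rule $\rho$ determines its own segment $z(\rho)$ and the set $\ch(\rho)$ of segments at the children of its interval. At a leaf, $\ch(\rho)$ is empty.

\subsection{Sampling and co-occurrence probabilities}

Given positive weights $w_\rho$ on the rules, define a design $q_w(X)\propto\prod_{I\in\cT}w_{\rho_I(X)}$. Compute the following from the leaves upward:
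\begin{align*}
B_\rho&=w_\rho\prod_{z\in\ch(\rho)}B_z,&
B_z&=\sum_{\rho:z(\rho)=z}B_\rho,\\
m_\rho&=\sum_{z\in\ch(\rho)}m_z,&
m_z&=\sum_{\rho:z(\rho)=z}\frac{B_\rho}{B_z}m_\rho .
\end{align*}
For a leaf rule, $m_\rho\in\R^d$ is instead the indicator vector of the set recorded in $\rho$.

To sample from $q_w$, start at $z_0$, choose a rule $\rho$ of the current segment $z$ with probability $B_\rho/B_z$, and continue independently at each segment in $\ch(\rho)$. The probability $f_\rho$ that $\rho$ is used is found from the root downward:
\[
f_{z_0}=1,\qquad f_\rho=f_{z(\rho)}B_\rho/B_{z(\rho)},\qquad f_z=\sum_{\rho:z\in\ch(\rho)}f_\rho\quad(z\ne z_0).
\]
Finally, for each interval $I$ and each rule $\rho$ at $I$, put
\begin{equation}\label{e:score}
y_\rho:=m_\rho-m_{z(\rho)},\qquad
Q_I:=\sum_{\rho\text{ at }I}f_\rho\,y_\rho y_\rho^\top,\qquad
g_\rho:=y_\rho^\top Q_I^+y_\rho .
\end{equation}
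We call $g_\rho$ the \emph{score} of $\rho$. Lemma~\ref{l:decomp} shows that $P(q_w)=m_{z_0}m_{z_0}^\top+\sum_IQ_I$, and that $\one_X^\top P(q_w)^+\one_X$ is at most one plus the total score of the rules of $X$.

\subsection{Reweighting the rules}

Let $D:=\sum_{I\in\cT}\min\{|I\cap E_0|,\,2W^{s+1}\}$. Algorithm~\ref{a:design} starts from the uniform design and repeatedly raises the weights of rules with large scores. The scores are truncated because they may be exponentially large.

\begin{algorithm}[ht]
\caption{\textsc{Design}$(\cS,s)$}\label{a:design}
\begin{algorithmic}[1]
\STATE $\tau\gets14d^2$, $\epsilon\gets1/(14dD)$, and $w_\rho\gets1$ for every rule $\rho$
\FOR{$j=1,\dots,\tau$}
\STATE $\mu_j\gets q_w$; compute the scores $g_\rho$ by \eqref{e:score}
\STATE $a_\rho\gets\min\{\lfloor g_\rho\rfloor,7D\}$ and $w_\rho\gets w_\rho(1+\epsilon)^{a_\rho}$ for every rule $\rho$
\ENDFOR
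\RETURN $\mu=\frac1\tau\sum_{j=1}^\tau\mu_j$
\end{algorithmic}
\end{algorithm}

\section{Hard decision sets}

We outline the lower bounds. From a formula and an integer $k$, we build a family of subsets of $[M]$ and a linear map to dimension $M/k$. If the formula is unsatisfiable, all images are short. If it is satisfiable, there are images longer by a factor of about $\sqrt k$, spread evenly over almost all directions. A design whose support has only short images then has $\Lambda=\Omega(M)$.

One such instance gives no gap, because it already uses $M$ arms. We therefore overlap $N$ copies, so that each element serves in $k$ copies and the total number of arms is $O(MN/k)$. A design must divide its mass among the copies, which raises the bound to $\Omega(MN)=\Omega(kd)$.

Overlapping copies interfere. In a free ZDD, we cancel all interference with parity arms, and $d=O(M^2)$ suffices. A fixed order lets us cancel only part of it. In that case we place the copies on the axis-parallel lines of $[M]^k$, cancel the interference with lower axes, and damp the interference with higher axes by doubling the scale from each axis to the next. This takes $d=M^{O(k)}$ arms, which leads to the threshold $\log d/\log\log d$.

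\section{Conclusion}

We determined how well an optimal design can be approximated from a ZDD in quasi-polynomial time, and showed that the answer depends on the variable order. For polynomial time, a factor of $\log\log d$ remains between our bounds. Our lower bounds concern the computation of designs; they are not regret lower bounds, since a player may explore adaptively. We have not run experiments. The preprocessing is cubic in the width for $s=2$, and reducing this cost would matter for large diagrams.

{\small
\begin{thebibliography}{99}
\bibitem{AHK} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory Comput.}, 8:121--164, 2012.
\bibitem{AK} B.~Awerbuch and R.~D. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In \emph{STOC}, 2004.
\bibitem{BCC} F.~Bacchiocchi, T.~Cesari, and R.~Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.
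\bibitem{Baker} J.~K. Baker. Trainable grammars for speech recognition. \emph{J. Acoust. Soc. Am.}, 65(S1):S132, 1979.
\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6):1704--1721, 2012.
\bibitem{BCK} S.~Bubeck, N.~Cesa-Bianchi, and S.~M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In \emph{COLT}, 2012.
\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi. Combinatorial bandits. \emph{J. Comput. Syst. Sci.}, 78(5):1404--1422, 2012.
\bibitem{CCLY} M.~B. Cohen, B.~Cousins, Y.~T. Lee, and X.~Yang. A near-optimal algorithm for approximating the John ellipsoid. In \emph{COLT}, 2019.
\bibitem{DH} I.~Dinur and P.~Harsha. Composition of low-error 2-query PCPs using decodable PCPs. \emph{SIAM J. Comput.}, 42(6):2452--2486, 2013.
\bibitem{FVY} A.~Fazeli, A.~Vardy, and E.~Yaakobi. Codes for distributed PIR with low storage overhead. In \emph{ISIT}, 2015.
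\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4):634--652, 1998.
\bibitem{HKM} E.~Hazan, Z.~Karnin, and R.~Meka. Volumetric spanners: an efficient exploration basis for learning. arXiv:1312.6214, 2013.
\bibitem{IM} Y.~Inoue and S.~Minato. Acceleration of ZDD construction for subgraph enumeration via path-width optimization. Technical report TCS-TR-A-16-80, Hokkaido University, 2016.
\bibitem{Ito} S.~Ito, D.~Hatano, H.~Sumita, K.~Takemura, T.~Fukunaga, N.~Kakimura, and K.~Kawarabayashi. Oracle-efficient algorithms for online linear optimization with bandit feedback. In \emph{NeurIPS}, 2019.
\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12:363--366, 1960.
\bibitem{Maiti} A.~Maiti, Z.~Fan, K.~Jamieson, L.~J. Ratliff, and G.~Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.
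\bibitem{Minato} S.~Minato. Zero-suppressed BDDs for set manipulation in combinatorial problems. In \emph{DAC}, 1993.
\bibitem{MR} D.~Moshkovitz and R.~Raz. Two-query PCP with subconstant error. \emph{J. ACM}, 57(5), Article 29, 2010.
\bibitem{Pillai} A.~Pillai, G.~Ponte, M.~Fampa, J.~Lee, M.~Singh, and W.~Xie. Computing experiment-constrained D-optimal designs. arXiv:2411.01405, 2024.
\bibitem{SIM} S.~Sakaue, M.~Ishihata, and S.~Minato. Practical adversarial combinatorial bandit algorithm via compression of decision sets. arXiv:1707.08300, 2017.
\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\bibitem{Wei} C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.
\end{thebibliography}
}

\newpage
\begin{center}\textbf{\large Supplementary material}\end{center}
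\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Section~\ref{s:known} lists the published results that we use, and Section~\ref{s:prelim} gives basic facts about rules. Theorem~\ref{t:upper} is proved in Section~\ref{s:upper}, Theorems~\ref{t:lower} and~\ref{t:free} in Section~\ref{s:lower}, and the corollaries in Section~\ref{s:cor}.

\section{Known results}\label{s:known}

A \emph{Label Cover} instance consists of a bipartite graph with edge set $\cE$, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ of the vertices satisfies the edge $e=(u,v)$ if $\pi_e(\sigma_u)=\sigma_v$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling.

\begin{thm}[Moshkovitz--Raz~\cite{MR}; see also~\cite{DH}]\label{t:mr}
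There is a constant $c_0\ge1$ with the following property. From a 3CNF formula $\varphi$ of size $n$ and $\varepsilon\in[n^{-1/c_0},1/2]$, one can construct in time $n^{c_0}2^{\varepsilon^{-c_0}}$ a Label Cover instance with $|\cE|\le n^{c_0}$ and $\log_2|\Sigma|\le\varepsilon^{-c_0}$. Its value is 1 if $\varphi$ is satisfiable and at most $\varepsilon$ otherwise.
\end{thm}

\begin{thm}[Exponential weights; see the proof of Lemma 2 in~\cite{SIM}]\label{t:ew}
Let $\eta_1\ge\dots\ge\eta_T>0$, let $\hat\ell_t$ be vectors with $\eta_t|\hat\ell_t^\top\one_X|\le1$ for all $X\in\cS$, and let $q_t$ be as in \eqref{e:combwm}. Then, for every $X\in\cS$,
\[
\sum_{t=1}^T\E_{X'\sim q_t}[\hat\ell_t^\top(\one_{X'}-\one_X)]
\le\frac{\ln|\cS|}{\eta_T}+(e-2)\sum_{t=1}^T\eta_t\,\E_{X'\sim q_t}[(\hat\ell_t^\top\one_{X'})^2].
\]
\end{thm}

\begin{thm}[Sparsification~\cite{Tropp,BSS}]\label{t:sparse}
(i) Let $x_1,\dots,x_m$ be i.i.d.\ vectors in $\R^d$ with $\E[x_ix_i^\top]=P$ and $x_ix_i^\top\preceq\Lambda P$. Then $\frac1m\sum_ix_ix_i^\top\succeq P/2$ with probability at least $1-de^{-m/(8\Lambda)}$.

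(ii) Given vectors $x_i$ spanning a space of dimension $d'$, one can find in polynomial time weights $\nu_i\ge0$, at most $4d'$ of them non-zero, with $\sum_ix_ix_i^\top\preceq\sum_i\nu_ix_ix_i^\top\preceq9\sum_ix_ix_i^\top$.
\end{thm}

\section{Preliminaries for the proofs}\label{s:prelim}

Every interval in $\cT$ has positive size, so $|\cT|\le D$ and $|\cT|\le2d$. A \emph{derivation} is a choice of one rule $\rho_I$ at each $I\in\cT$ such that $z(\rho_{I'})\in\ch(\rho_I)$ whenever $I'$ is a child of $I$.

\begin{lem}[Basic results]\label{l:basic}
\leavevmode
\begin{itemize}
\item[(i)] Suppose that $X,X'\in\cS$ have the same states at $a$ and at $b$, and let $I=(a,b]$. Then $(X\setminus I)\cup(X'\cap I)$ belongs to $\cS$. Its state at $i$ is $v_i(X')$ for $a\le i\le b$, and $v_i(X)$ otherwise.
\item[(ii)] The map $X\mapsto(\rho_I(X))_{I\in\cT}$ is a bijection from $\cS$ to the set of derivations.
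\item[(iii)] Each interval has at most $2W^{s+1}$ rules, and they can be listed in $W^{s+1}d^{O(1)}$ operations.
\end{itemize}
\end{lem}

\begin{proof}
(i) The part of a route between $v_a$ and $v_b$ consists exactly of its arcs that leave vertices with labels in $I$. Replace this part of the route of $X$ by the corresponding part for $X'$.

(ii) The leaf rules determine $X$, so the map is injective. Given a derivation, visit the intervals with parents first, and maintain a super arm $X$ that has the prescribed rule at every visited interval. At the next interval $I$, the segment of $X$ is already the prescribed one. The prescribed rule equals $\rho_I(X')$ for some $X'$ with that segment, and (i) installs it in $X$. Each interval visited earlier is an ancestor of $I$ or is disjoint from $I$. Its rule records no arm of $I$ and no state strictly inside $I$, so it is unchanged.

(iii) An internal interval has at most $W^{s+1}$ rules. At a leaf $I$, suppose that two rules have the same end states and that their sets agree on $I\cap E_0$. By (i), they extend to two super arms that agree on $E_0$, and these must be equal. Hence a leaf has at most $2^sW^2\le2W^{s+1}$ rules. The same bound holds for every prefix of the leaf interval.

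The possible transitions from $v_{i-1}$ to $v_i$ can be read from the ZDD. They form a layered graph whose paths from layer $0$ to layer $d$ are the routes. Internal rules are the tuples in which each state reaches the next in this graph. Leaf rules are listed by extending prefixes one arm at a time.
\end{proof}

The sampler of Section~\ref{s:alg} produces a given derivation with probability $\prod_IB_{\rho_I}/B_{z(\rho_I)}=\prod_Iw_{\rho_I}/B_{z_0}$. By (ii), it therefore samples from $q_w$.

\section{Proof for the approximation ratio}\label{s:upper}

Theorem~\ref{t:upper} follows from the next statement and an estimate of $D$.

\begin{thm}\label{t:upperdetail}
The output $\mu$ of Algorithm~\ref{a:design} satisfies $\Lambda(\mu)\le16D$.
\end{thm}

The proof uses two lemmas. The first concerns a single iteration.

\begin{lem}\label{l:decomp}
Fix positive weights $w$, and let $g(X):=\sum_{I\in\cT}g_{\rho_I(X)}$. Then
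\begin{gather}
P(q_w)=m_{z_0}m_{z_0}^\top+\sum_{I\in\cT}Q_I,\label{e:cpm}\\
\one_X\one_X^\top\preceq(1+g(X))\,P(q_w)\quad\text{for all }X\in\cS,\label{e:cert}\\
\E_{X\sim q_w}[g(X)]\le D.\label{e:mean}
\end{gather}
\end{lem}

\begin{proof}
Sum the definition of $y_\rho$ over the rules of $X$. The vectors $m_z$ of all non-root segments cancel, and the vectors $m_\rho$ of the leaf rules add up to $\one_X$. Thus
\begin{equation}\label{e:tele}
\one_X=m_{z_0}+\sum_{I\in\cT}y_{\rho_I(X)}.
\end{equation}
Run the sampler in a fixed order with parents first. Given all earlier choices, the segment $z$ at $I$ is known, and $y_{\rho_I}$ has mean $\sum_{\rho:z(\rho)=z}(B_\rho/B_z)(m_\rho-m_z)=0$. The summands in \eqref{e:tele} are therefore martingale differences. All cross terms in $\E[\one_X\one_X^\top]$ vanish, which gives \eqref{e:cpm}.

Every rule has $f_\rho>0$, so $y_\rho$ lies in the range of $Q_I$. Hence $|\ell^\top y_\rho|\le\sqrt{g_\rho}\sqrt{\ell^\top Q_I\ell}$ for all $\ell\in\R^d$. By \eqref{e:tele} and the Cauchy--Schwarz inequality,
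\[
(\ell^\top\one_X)^2\le(1+g(X))\Big((\ell^\top m_{z_0})^2+\sum_I\ell^\top Q_I\ell\Big).
\]
This is \eqref{e:cert}.

Finally, $\E[g(X)]=\sum_I\Tr(Q_I^+Q_I)=\sum_I\rank Q_I$. The rank of $Q_I$ is at most the number of rules at $I$, and so at most $2W^{s+1}$. Since $Q_I\preceq P(q_w)$, the range of $Q_I$ lies in $\cL$. Its vectors are supported on $I$, so they are determined by their coordinates in $I\cap E_0$. Thus $\rank Q_I\le|I\cap E_0|$, and \eqref{e:mean} follows.
\end{proof}

\begin{lem}\label{l:mw}
Let $a_j(X)$ be the sum of $a_\rho$ over the rules of $X$ in iteration $j$. Then $\frac1\tau\sum_{j=1}^\tau a_j(X)\le3D$ for every $X\in\cS$.
\end{lem}

\begin{proof}
Let $Z_j$ be the value of $\sum_X\prod_Iw_{\rho_I(X)}$ at the start of iteration $j$. Then $Z_1=|\cS|\le2^d$. We have $0\le\epsilon a_j(X)\le\epsilon\cdot2d\cdot7D=1$, and $e^u\le1+(e-1)u$ on $[0,1]$. With \eqref{e:mean}, this gives
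\[
Z_{j+1}/Z_j=\E_{X\sim\mu_j}\big[(1+\epsilon)^{a_j(X)}\big]\le1+(e-1)\epsilon D.
\]
On the other hand, $Z_{\tau+1}\ge(1+\epsilon)^{\sum_ja_j(X)}$ for every $X$, and $\ln(1+\epsilon)\ge0.9\epsilon$. Since $d/(\epsilon\tau)=D$, taking logarithms yields
\[
\frac1\tau\sum_{j=1}^\tau a_j(X)\le\frac{(\ln2+e-1)D}{0.9}\le3D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upperdetail}]
Fix $X\in\cS$. By Lemma~\ref{l:mw}, at least half of the iterations have $a_j(X)\le6D$. In such an iteration, no rule of $X$ is truncated, so
\[
1+g(X)\le1+6D+|\cT|\le8D.
\]
By \eqref{e:cert}, $P(\mu_j)\succeq\one_X\one_X^\top/(8D)$ for these $j$. The other matrices $P(\mu_j)$ are positive semidefinite. Averaging gives $P(\mu)\succeq\one_X\one_X^\top/(16D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $h=\lceil\log_sd_0\rceil$. An interval at depth $i$ has size at most $s^{h-i}$, so $\cT$ has at most $h$ levels. The sizes on each level sum to at most $d_0$. Hence $D\le d_0h$.

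For $s=2$, depth $i$ contributes at most $\min\{d_0,2^{i+1}W^3\}$ to $D$. The depths with $2^{i+1}W^3\le d_0$ contribute at most $2d_0$ in total. The others satisfy $\log_2d_0-1-3\log_2W<i<\log_2d_0$, so there are at most $3\log_2W+2$ of them. Thus $D\le d_0(3\log_2W+4)$. Both ratios now follow from Theorem~\ref{t:upperdetail}.

Each iteration uses $d^{O(1)}$ operations per rule. The weights are powers of $1+\epsilon$ with integer exponents at most $7D\tau=d^{O(1)}$. The numbers $B_z$ and $B_\rho$ are sums of at most $2^d$ products of weights, and $f_\rho$ and the entries of $m_z$ and $m_\rho$ are ratios of such sums. They therefore have $d^{O(1)}$ bits. Forming $Q_I$ and its pseudo-inverse then takes $(W^sd)^{O(1)}$ bit operations.
\end{proof}

\section{Proof for the lower bounds}\label{s:lower}

Both lower bounds come from the following reduction. Apart from $d$, $\cS$, $P$ and $\Lambda$, notation in this section is independent of Section~\ref{s:upper}.

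\begin{thm}\label{t:reduction}
There is a constant $C$ with the following property. Let $\varphi$ be a 3CNF formula of size $n$, and let $k$ be an integer with $2\le k\le n^{1/c_0}/8$. One can construct a ZDD with $n^k\le d\le n^{Ck}$ arms, and also a free ZDD with $n\le d\le n^C$ arms. Each comes with a rational matrix $H$ and an integer $\kappa$ such that, for every design $\mu$ with $\Lambda(\mu)<kd/60$,
\[
\varphi\text{ is satisfiable}\iff\Tr(HP(\mu))>3\kappa .
\]
Each diagram has $O(d^32^{k^C})$ vertices, and each construction takes time $(d\,2^{k^C})^{O(1)}$.
\end{thm}

We prove four lemmas. The first gives the basic instance.

\begin{lem}\label{l:base}
In time $n^{O(1)}2^{k^{O(1)}}$, one can construct
\begin{itemize}
\item integers $\kappa$, $r$ and $M=kr$ with $n\le M\le n^{O(1)}$, and a map $\bin:[M]\to[r]$;
\item a partition of $[M]$ into consecutive intervals $O_1,\dots,O_m$;
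\item sets $\Theta$ and $\Sigma$ with $|\Theta|\le M^2$ and $\log_2|\Sigma|\le(8k)^{c_0}$;
\item a set $Y_u(\theta,b)\subseteq O_u$ for each $u\in[m]$, $\theta\in\Theta$ and $b\in\Sigma$.
\end{itemize}
For $\sigma\in\Sigma^m$, the set $Y(\theta,\sigma):=\bigcup_uY_u(\theta,\sigma_u)$ has exactly $\kappa$ elements. Let $h(\theta,\sigma)\in\R^r$ count its elements in each bin.
\begin{itemize}
\item[(i)] If $\varphi$ is unsatisfiable, then $\|h(\theta,\sigma)\|^2\le2\kappa$ for all $\theta$ and $\sigma$.
\item[(ii)] If $\varphi$ is satisfiable, there are $\sigma$ and vectors $\psi_\theta\in\R^r$ such that $\|h(\theta,\sigma)\|^2=k\kappa$ and $\psi_\theta^\top h(\theta,\sigma)\ge\kappa/2$ for all $\theta$, and $\E_\theta[\psi_\theta\psi_\theta^\top]\preceq(\kappa/M)\,\mathrm{Id}$ for uniform $\theta\in\Theta$.
\end{itemize}
\end{lem}

\begin{proof}
Apply Theorem~\ref{t:mr} with $\varepsilon=1/(8k)$, and let $[m]$ be the set of left vertices. Let $p$ be the least prime that is at least $\max\{n,|\cE|,2k\log_2|\Sigma|\}$. Since $\log_2|\Sigma|\le n$, we have $p=n^{O(1)}$. Identify the labels with distinct polynomials over $\F_p$ of degree less than $\log_2|\Sigma|$.

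Let $J=\cE\times\F_p^3$ be the set of \emph{tests}. Each test $t=(e,a,b,\xi)$ has $k$ \emph{slots}. Let $v$ be the right end of $e$, and number the edges at $v$ as $0,\dots,\deg v-1$. Slot $i\in[k]$ is assigned the edge $e'=(u,v)$ with number $((a+bi)\bmod p)\bmod\deg v$. We call $u$ the \emph{owner} of the slot. Under a left labeling $\sigma$, the \emph{answer} of the slot is the value of the polynomial $\pi_{e'}(\sigma_u)$ at $\xi$, read as an integer in $\{0,\dots,p-1\}$.

Let $p'$ be the least prime that is at least $|J|$, and identify the tests with distinct elements of $\F_{p'}$. The bins are the elements of $J\times\F_{p'}$, so $r=|J|p'$. The elements of $[M]$ are the triples $(t,x,i)\in J\times\F_{p'}\times[k]$, with $\bin(t,x,i)=(t,x)$. We sort the triples by the owner of slot $i$ of test $t$, and let $O_u$ consist of those with owner $u$.

Put $\Theta=\F_{p'}^2$ and $\kappa=k|J|$. For each test $t$ and slot $i$, the set $Y(\theta,\sigma)$ contains the single triple $(t,x+\theta_1+\theta_2t,i)$, where $x$ is the answer of that slot. Its part in $O_u$ depends only on $\theta$ and $\sigma_u$. Since $p'\ge p$, the number $\|h(\theta,\sigma)\|^2$ counts the triples $(t,i,i')$ such that slots $i$ and $i'$ of test $t$ give equal answers.

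(i) Fix $\sigma$ and $i\ne i'$, and choose a test uniformly. Let $\phi_v(b)$ be the fraction of edges $e'=(u,v)$ at $v$ with $\pi_{e'}(\sigma_u)=b$. The vertex $v$ is chosen in proportion to its degree, so $\E_v[\max_b\phi_v(b)]\le\varepsilon$. Given $v$, the edges of the two slots are independent, and each takes any given value with probability at most $2/\deg v$. Their polynomials therefore coincide with probability at most
\[
4\,\E_v\Big[\sum_b\phi_v(b)^2\Big]\le4\varepsilon=\frac1{2k}.
\]
Distinct polynomials agree at the independent point $\xi$ with probability at most $\log_2|\Sigma|/p\le1/(2k)$. So the two answers are equal with probability at most $1/k$, and $\|h(\theta,\sigma)\|^2\le|J|\,(k+k(k-1)/k)\le2\kappa$.

(ii) Take $\sigma$ from a labeling that satisfies every edge. All slots of a test $t$ then fall in one bin $(t,x_t)$, so $\|h(\theta,\sigma)\|^2=k^2|J|=k\kappa$. For uniform $\theta$, the values $x_t$ are uniform and pairwise independent. Define $\psi_\theta(t,x)=1-1/p'$ if $x=x_t$, and $\psi_\theta(t,x)=-1/p'$ otherwise. Then $\psi_\theta^\top h(\theta,\sigma)=\kappa(1-1/p')\ge\kappa/2$.

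The blocks of $\psi_\theta$ belonging to different tests have mean zero and are pairwise independent. Each block has second moment $\mathrm{Id}/p'-\one\one^\top/p'^2$. Hence $\E_\theta[\psi_\theta\psi_\theta^\top]\preceq\mathrm{Id}/p'$, and $1/p'=\kappa/M$.
\end{proof}

An \emph{$N$-fold embedding} consists of a set of arms, matrices $A_\alpha$ ($\alpha\in[N]$) with $r$ rows and one column per arm, and super arms $X(\alpha,\theta,\sigma)$, subject to three conditions. For every $X=X(\alpha,\theta,\sigma)$:
\begin{itemize}
\item[(E1)] $A_\alpha\one_X=h(\theta,\sigma)$;
\item[(E2)] $\sum_{\alpha'\ne\alpha}\|A_{\alpha'}\one_X\|^2\le\kappa$;
\item[(E3)] $X=\bigcup_uX_u(\alpha,\theta,\sigma_u)$ with $X_u(\alpha,\theta,\sigma_u)\subseteq E_{\alpha,u}$, where $E_{\alpha,1},\dots,E_{\alpha,m}$ are disjoint sets of arms that depend only on $\alpha$.
\end{itemize}
Its decision set consists of all the $X(\alpha,\theta,\sigma)$. The embedding is \emph{ordered} if there is one order of the arms in which $E_{\alpha,u}$ precedes $E_{\alpha,u'}$ for all $\alpha$ and all $u<u'$.

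\begin{lem}\label{l:trace}
Let $\mu$ be a design on an $N$-fold embedding with $\Lambda(\mu)<MN/12$, and let $H=\sum_\alpha A_\alpha^\top A_\alpha$. Then $\varphi$ is satisfiable if and only if $\Tr(HP(\mu))>3\kappa$.
\end{lem}

\begin{proof}
If $\varphi$ is unsatisfiable, then (E1), (E2) and Lemma~\ref{l:base}(i) give $\one_X^\top H\one_X\le3\kappa$ for every super arm. Hence $\Tr(HP(\mu))\le3\kappa$.

If $\varphi$ is satisfiable, take $\sigma$ and $\psi_\theta$ from Lemma~\ref{l:base}(ii). For $X=X(\alpha,\theta,\sigma)$, the definition of $\Lambda$ gives
\[
\kappa^2/4\le(\psi_\theta^\top A_\alpha\one_X)^2\le\Lambda(\mu)\,\psi_\theta^\top A_\alpha P(\mu)A_\alpha^\top\psi_\theta .
\]
Averaging over $\theta$ shows that $\Tr(A_\alpha P(\mu)A_\alpha^\top)\ge\kappa M/(4\Lambda(\mu))$. Summing over $\alpha$ yields $\Tr(HP(\mu))\ge\kappa MN/(4\Lambda(\mu))>3\kappa$.
\end{proof}

\begin{lem}\label{l:free}
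Let $q$ be a prime with $M\le q\le2M$. There is a $kq$-fold embedding with $2Mq$ arms.
\end{lem}

\begin{proof}
The \emph{points} are the elements of $[M]\times\F_q$. The copies are indexed by the $kq$ \emph{lines} $\{(i,a+ji):i\in[M]\}$, where $a\in\F_q$ and $j\in[k]$. Each point lies on $k$ lines. Since $k\le M\le q$, two distinct lines share at most one point.

There is an arm for each point and an arm for each pair $(\Gamma,c)$ of a line and a bin. This makes $Mq+kqr=2Mq$ arms. Define
\[
(A_\Gamma x)_c=\sum_{z\in\Gamma:\ \bin(z_1)=c}x_z-x_{(\Gamma,c)}.
\]
For each $z\in\Gamma$ with $z_1\in Y(\theta,\sigma)$, the super arm $X(\Gamma,\theta,\sigma)$ contains the arm $z$ and the arms $(\Gamma',\bin(z_1))$ for the $k-1$ other lines $\Gamma'$ through $z$.

Condition (E1) is immediate. A line $\Gamma'\ne\Gamma$ contains at most one selected point $z$, whose contribution is cancelled by the arm $(\Gamma',\bin(z_1))$. So $A_{\Gamma'}\one_X=0$, which gives (E2). Distinct points of $\Gamma$ contribute disjoint sets of arms. Grouping these sets by the interval $O_u$ that contains $z_1$ gives (E3).
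\end{proof}

\begin{lem}\label{l:ordered}
Let $q$ be a prime with $2^k\le q\le2^{k+1}$. There is an ordered $(kq^2M^{k-1})$-fold embedding with $4q^2M^k$ arms.
\end{lem}

\begin{proof}
We first work with integer-valued coordinates, called \emph{registers}, and then encode them by arms.

\emph{Registers.} The points are now the elements of $[M]^k$. A \emph{$j$-line} is a set of $M$ points that agree outside coordinate $j$, and $\Gamma_j(z)$ is the $j$-line through $z$. There is a register for each point and for each pair $(\Gamma,c)$ of a line and a bin. This makes $M^k+kM^{k-1}r=2M^k$ registers. For a $j$-line $\Gamma$ and a vector $x$ of register values, let
\[
(B_\Gamma x)_c=2^{-j}\Big(\sum_{z\in\Gamma:\ \bin(z_j)=c}x_z-x_{(\Gamma,c)}\Big).
\]
For a point $z$, let
\[
Z_j(z)=\{z\}\cup\{(\Gamma_i(z),\bin(z_i)):i<j\}.
\]
Fix a $j$-line $\Gamma$, and fix $\theta$ and $\sigma$. Call $z\in\Gamma$ \emph{selected} if $z_j\in Y(\theta,\sigma)$. Let $x=x(\Gamma,\theta,\sigma)$ equal $2^j$ on $Z_j(z)$ for every selected $z$, and zero elsewhere. Then $B_\Gamma x=h(\theta,\sigma)$.

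Consider an $i$-line $\Gamma'\ne\Gamma$. If it contains no selected point, then $B_{\Gamma'}x=0$. Otherwise it contains exactly one selected point $z$, and $i\ne j$. If $i<j$, the register $(\Gamma',\bin(z_i))$ cancels $z$, and again $B_{\Gamma'}x=0$. If $i>j$, then $\|B_{\Gamma'}x\|=2^{j-i}$. There are $\kappa$ such lines for each $i>j$. Therefore
\begin{equation}\label{e:leak}
\sum_{\Gamma'\ne\Gamma}\|B_{\Gamma'}x\|^2=\kappa\sum_{i=j+1}^k4^{j-i}\le\kappa/3.
\end{equation}

\emph{Order.} Give the register $z$ the key $z$. For an $i$-line $\Gamma'$, give the register $(\Gamma',c)$ as its key the point of $\Gamma'$ whose $i$th coordinate is $M$. Sort the registers lexicographically by key, with coordinate $k$ most significant and coordinate 1 least significant, and break ties arbitrarily. Every key in $Z_j(z)$ agrees with $z$ in coordinates $j,\dots,k$. So, if $z$ and $z'$ lie on one $j$-line and $z_j<z'_j$, then all of $Z_j(z)$ precedes all of $Z_j(z')$.

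\emph{Arms.} Replace each register by a consecutive block of $2q^2$ arms. The block has one arm for each $\omega\in\F_q^2$ and one for each of the $q^2$ non-vertical affine lines of $\F_q^2$. For a set of arms, define the \emph{value of the register at $\omega$} as the number of chosen affine lines through $\omega$, minus one if the arm $\omega$ is chosen. This is linear in the indicator vector. Let $F_\omega$ be the linear map that returns the values of all registers at $\omega$.

For $2^j\le q$, a block can hold the value $2^j$ at a prescribed $\omega$ and zero at every other $\omega'$. To achieve this, choose the affine lines through $\omega$ with slopes $0,\dots,2^j-1$, together with all their elements other than $\omega$. Each $\omega'\ne\omega$ lies on at most one of these lines, so its value is zero.

The copies are indexed by the pairs $\alpha=(\omega,\Gamma)$, and $A_\alpha=B_\Gamma F_\omega$. The super arm $X=X(\alpha,\theta,\sigma)$ uses the pattern above in every block where $x(\Gamma,\theta,\sigma)$ is non-zero, and is empty in the other blocks. Then $F_\omega\one_X=x(\Gamma,\theta,\sigma)$, and $F_{\omega'}\one_X=0$ for $\omega'\ne\omega$. This gives (E1), and \eqref{e:leak} gives (E2). Let $E_{\alpha,u}$ be the union of the blocks of $Z_j(z)$ over the points $z\in\Gamma$ with $z_j\in O_u$. These sets satisfy (E3), and they appear in increasing order of $u$.
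\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:reduction}]
Take the embedding of Lemma~\ref{l:ordered} or Lemma~\ref{l:free}, and put $d_1=MN/k$. Thus $d_1=q^2M^k$ or $d_1=Mq$, respectively. In both cases the embedding has between $2d_1$ and $4d_1$ arms, and $kM\le d_1$. The number of pairs $(\alpha,\theta)$ is at most $NM^2=d_1kM\le d_1^2$.

Place $\lceil2\log_2d_1\rceil\le d_1$ new arms before all the others, and add the binary code of $(\alpha,\theta)$ to $X(\alpha,\theta,\sigma)$. Extend each $A_\alpha$ by zero columns. Conditions (E1) and (E2) are unaffected, so Lemma~\ref{l:trace} still applies. Now $d\le5d_1$, and hence $kd/60\le MN/12$. This proves the stated equivalence. The bounds on $d$ follow from $n\le M\le n^{O(1)}$.

The diagram first reads $(\alpha,\theta)$ with a decision tree. Then, for $u=1,\dots,m$, it reads $E_{\alpha,u}$ in increasing order with a decision tree that accepts exactly the sets $X_u(\alpha,\theta,b)$, $b\in\Sigma$. All accepting leaves of one tree are merged into the root of the next, those of the last tree into the 1-terminal, and all rejecting leaves into the 0-terminal. Arms that are never read are absent from the represented set.

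The $u$th tree has at most $|\Sigma||E_{\alpha,u}|$ internal vertices, so the diagram has $O(d^3|\Sigma|)$ vertices. By (E3) it is a free ZDD. For the ordered embedding, labels increase along every path, and reducing the diagram takes polynomial time. Every step is explicit and takes time polynomial in $d\,2^{k^{O(1)}}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:lower} and~\ref{t:free}]
Since $d_0\le d$, an algorithm with ratio less than $k/60$ on the instances of Theorem~\ref{t:reduction} decides satisfiability.

For a constant ratio $R\ge1$, take $k=\lfloor60R\rfloor+1\le61R$. The reduction then takes polynomial time, which proves (a). For large $n$, we also have $|V|\le d^4$. With $c=1/(244C)$, we get $d^{c/R}\le n^{1/4}$. A running time of $O(2^{d^{c/R}})$ would therefore solve 3SAT in time $2^{n^{1/4}}n^{O(1)}$. This contradicts the exponential time hypothesis and proves (c).

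For (b), suppose that the algorithm takes time $\exp(O(\log^b(d+|V|)))$ for a constant $b\ge1$. Fix a small $\beta>0$ and take $k=\lfloor n^\beta\rfloor$. From $n^k\le d\le n^{Ck}$, we obtain
\[
\frac{\log_2d}{\log_2\log_2d}\le\frac{Ck\log_2n}{\log_2k}=O(k/\beta).
\]
So a ratio of $o(\log d/\log\log d)$ is less than $k/60$ for large $n$. The total time is $\exp(O((k^C\log n)^b))$. As $\beta$ can be arbitrarily small, 3SAT lies in SUBEXP, and so does all of NP.

For Theorem~\ref{t:free}, use the free ZDD with the same $k$. Since $n\le d\le n^C$, a ratio of $d^{o(1)}$ is less than $k/60$ for large $n$. The time bound is the same.
\end{proof}

We finally justify the remark on quadratic forms in Section~2. For fixed $\theta$, the sets $Y(\theta,\sigma)$ have an ordered ZDD with $M=n^{O(1)}$ arms and $O(M|\Sigma|)$ vertices. By Lemma~\ref{l:base}, the maximum of $\|h(\theta,\sigma)\|^2$ is either at least $k\kappa$ or at most $2\kappa$. Taking $k=\lfloor n^\beta\rfloor$ shows that convex quadratic forms cannot be maximized over ZDDs within a factor $d^{o(1)}$ in quasi-polynomial time, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

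\section{Proofs for the applications}\label{s:cor}

\begin{proof}[Proof of Corollary~\ref{c:regret}]
We follow the analysis of~\cite{CL,SIM}, with $\mu$ in place of the uniform design. Let $P_t=P(p_t)$. Since $P_t\succeq\gamma_tP(\mu)$, the range of $P_t$ is $\cL$, and $\one_X^\top P_t^+\one_X\le\bar\Lambda/\gamma_t$ for all $X\in\cS$. The Cauchy--Schwarz inequality gives $\eta_t|\hat\ell_t^\top\one_X|\le1$, so Theorem~\ref{t:ew} applies.

Let $\E_t$ denote expectation given the past and $\ell_t$. For $X\in\cS$, we have $\E_t[\hat\ell_t^\top\one_X]=\ell_t^\top P_tP_t^+\one_X=\ell_t^\top\one_X$. Since $P(q_t)\preceq2P_t$ and $|c_t|\le1$,
\[
\E_t\,\E_{X'\sim q_t}[(\hat\ell_t^\top\one_{X'})^2]\le2\,\E_t[\one_{X_t}^\top P_t^+\one_{X_t}]=2d_0\le2\bar\Lambda .
\]
Playing $p_t$ instead of $q_t$ adds at most $2\gamma_t$ to the expected cost. Therefore
\[
\E\Big[\sum_{t=1}^T\ell_t^\top(\one_{X_t}-\one_X)\Big]\le\frac{\bar\Lambda\ln|\cS|}{\gamma_T}+(2e-2)\sum_{t=1}^T\gamma_t .
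\]
If $T\ge4\bar\Lambda\ln|\cS|$, the right side is at most $(4e-3)\sqrt{\bar\Lambda T\ln|\cS|}\le8\sqrt{\bar\Lambda T\ln|\cS|}$. Otherwise, the trivial bound $2T$ is at most $4\sqrt{\bar\Lambda T\ln|\cS|}$. Substituting $\bar\Lambda=16d\lceil\log_2d\rceil$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:spanner}]
We sample and then prune as in~\cite{HKM}. Take $\mu$ and $\bar\Lambda$ as in Corollary~\ref{c:regret}. Draw $m=\lceil8\bar\Lambda\ln(2d)\rceil$ super arms $X_1,\dots,X_m$ from $\mu$, and repeat until $\frac1m\sum_i\one_{X_i}\one_{X_i}^\top\succeq P(\mu)/2$. By Theorem~\ref{t:sparse}(i), each attempt succeeds with probability at least $1/2$.

Apply Theorem~\ref{t:sparse}(ii) to the vectors $(\one_{X_i},1)\in\R^{d+1}$. At most $4(d+1)$ of the weights $\nu_i$ are non-zero, and the last coordinate shows that $\sum_i\nu_i\le9m$. Take $\lceil2\bar\Lambda\nu_i/m\rceil$ copies of $X_i$. The resulting multiset has at most $18\bar\Lambda+4(d+1)$ elements.

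Let $G$ be the matrix whose columns are their indicator vectors. Then $GG^\top\succeq\bar\Lambda P(\mu)\succeq\one_X\one_X^\top$ for every $X\in\cS$. Hence $\one_X=G(G^+\one_X)$ with $\|G^+\one_X\|\le1$, as required.
\end{proof}

\end{document}
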